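# Uniform and Optimal Inference on the Distributionally Robust Treatment Effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Yang (2025) predict a treatment effect in a new population by minimizing worst-case mean squared error over a Wasserstein ball. Their confidence interval, built on sharp bounds, requires bounded outcomes, densities bounded below, separated outcome variances and a nonzero average effect. We remove all four conditions. Our interval is valid uniformly over distributions with a bounded moment of order above four, and uniformly in the radius and the norm. At regular distributions it is efficient among all uniformly valid intervals, and the margin of the earlier interval, at its reported tuning, is over 21% larger. We also determine the minimax rates. They change at the radius where shrinkage of a homogeneous effect begins, and equal $n^{-1/4}$ below it, $n^{-1/6}$ at it and $n^{-1/2}$ above it. With densities bounded below, they are $n^{-1/2}$, $n^{-1/3}$ and $n^{-1/2}$. One interval attains all of these rates without logarithmic loss.

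## 1 Introduction

An experiment measures the effect of a policy in one place and period, while the decision it informs is usually made in another. Xu and Yang (2025, XY hereafter) address this gap with a robust predictor $\tau^{DR}$. It shrinks the average treatment effect (ATE) toward zero by an amount that depends on the variance of individual effects. That variance is only partially identified, and so is $\tau^{DR}$.

The main inference result of XY, their Theorem 4.4, states that a two-step Bonferroni interval has uniform asymptotic coverage. For the sharp bounds it assumes:

- bounded outcomes, densities bounded below, and a Bahadur remainder condition;
- a fixed gap between the variances of the two potential outcomes;
- a nonzero ATE and a penalty exponent $q>1$.

The first condition excludes outcomes such as earnings, which have an atom at zero. The second excludes homogeneous effects and all distributions near them, which are the cases where an experiment generalizes best. A variant based on Cauchy–Schwarz bounds drops the first condition, but keeps the others and is not sharp.

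This paper constructs an interval that needs none of these conditions. Our main result, Theorem 4.2, has three parts. First, coverage is at least $1-\alpha-Cn^{-\kappa}$ over a moment class, with constants that do not depend on the radius or the norm. Second, the endpoints approach the identified set at the minimax rate, which we derive in Theorem 4.1. Third, at regular distributions the interval is efficient and strictly shorter than the two-step interval.

The construction rests on a geometric fact. The predictor is a nonsmooth function of the mean and standard deviation of the individual effect, but its level curves are straight. A percentile interval therefore needs no differentiability of the predictor.

Section 2 gives the setup and Section 3 develops this geometry. Section 4 contains the theorems. Section 5 discusses tuning, Section 6 gives an example, and Section 7 concludes. Proofs are in the appendices.

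### 1.1 Related Literature

Apart from XY, two lines of work are closest. The first concerns inference on optimal transport values; see del Barrio et al. (2025) for a survey. Ober-Reynolds (2023) derives limit laws for functions of transport bounds. For the variance of treatment effects he assumes compact support and a continuously differentiable outer function, and both can fail here. Ji, Lei and Spector (2023) use duality and sample splitting to obtain uniformly valid bounds on moments of the potential outcomes.

Manole, Balakrishnan and Wasserman (2022), building on Bobkov and Ledoux (2019), show that a trimmed 2-Wasserstein distance is estimable at rate $n^{-1/4}$ in general and $n^{-1/2}$ under regularity. We borrow their idea of combining a distribution-free band near zero with the bootstrap elsewhere. Tran (2026) shows that the squared distance is uniformly root-$n$ estimable over an $r$th moment class exactly when $r>4$. We claim no novelty for these rates for the distance itself. Our contribution concerns the robust predictor: its transition at the critical radius, and an interval that is at once uniformly valid, rate adaptive and efficient.

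The second line concerns nonstandard inference, and we use several of its devices. Contact sets are due to Linton, Song and Whang (2010); see also Andrews and Soares (2010) and Fang and Santos (2019). One-sided comparison of bootstrap and sampling laws follows Romano and Shaikh (2012), and a small padding of critical values appears in Andrews and Shi (2013). The switch between one- and two-sided levels follows Imbens and Manski (2004) and Stoye (2009). Writing a nonlinear hypothesis as a linear one goes back to Anderson and Rubin (1949) and Fieller (1954). Our lower bounds use the modulus method of Donoho and Liu (1991).

## 2 Setup

We observe an i.i.d. sample $\{Y_i,T_i\}_{i=1}^n$, where $Y=TY(1)+(1-T)Y(0)$ and $T$ is independent of $(Y(1),Y(0))$. Let $P$ be the law of $(Y(1),Y(0),T)$. Write $F_j$, $Q_j$, $\mu_j$ and $\sigma_j^2$ for the distribution function, quantile function, mean and variance of $Y(j)$. Let $e_j=\mathbb P(T=j)$, and let $n_j$ be the size of arm $j$. The ATE is $\mu=\mu_1-\mu_0$, which XY call $\tau^*$.

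For a radius $\delta$ and exponent $q$, put $B(\tau)=(2+|\tau|^q)^{1/q}$ and
$$f(m,V)=\arg\min_\tau\ \sqrt{V+(m-\tau)^2}+\delta B(\tau).$$
XY show that the minimax predictor is $\tau^{DR}=f(\mu,\operatorname{Var}(Y(1)-Y(0)))$. We take this as the estimand for continuous and discrete outcomes alike.

We allow every $(\delta,q)$ in
$$\mathcal D=\{\delta\ge0,\ q>1\}\cup\{0\le\delta<1,\ q=1\},$$
where the minimizer is unique. In the remaining case, $q=1$ and $\delta\ge1$, zero is always a minimizer.

Let $V_o\le V_p$ be the variances of $Y(1)-Y(0)$ under the comonotone and countermonotone couplings. For $b\in\{o,p\}$ let $\tau_b=f(\mu,V_b)$. The identified set is $[\tau_L,\tau_U]$, with $\tau_L=\tau_o\wedge\tau_p$ and $\tau_U=\tau_o\vee\tau_p$.

## 3 Identification

Let $c(t)=\delta B'(t)$, using the left derivative at zero when $q=1$. Where $|c(t)|<1$, put $k(t)=c(t)/\sqrt{1-c(t)^2}$.

**Proposition 3.1.** *Let $(\delta,q)\in\mathcal D$.*

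*(i) The map $f(\cdot,V)$ is odd, nondecreasing and 1-Lipschitz. The map $|f(m,\cdot)|$ is nonincreasing. For $0<V\le V'$, we have $|f(m,V)-f(m,V')|\le|m|(V'-V)/V$.*

*(ii) Let $V>0$ and $t=f(m,V)$. Then $|c(t)|<1$, and*
$$m'-k(t)\sqrt{V'}\ \ge\ m-k(t)\sqrt V\quad\Longrightarrow\quad f(m',V')\ge t .$$

Part (ii) will replace the delta method. It holds at $t=0$ and for every $q$.

For $q>1$, XY show that a homogeneous effect $m$ is not shrunk until $\delta$ exceeds $\bar\delta=(1+2|m|^{-q})^{1-1/q}$. The same radius governs how sensitive $f$ is to $V$. Let $x=1-c(|m|)=1-\delta/\bar\delta$, and for $\epsilon>0$ define
$$R_1(x,\epsilon)=\begin{cases}\epsilon^{1/3}\wedge(\epsilon/x)^{1/2},&x\ge0,\\ \epsilon^{1/3}\wedge(\epsilon/x^2),&x<0,\end{cases}\qquad R_2(x,\epsilon)=\epsilon^{2/3}\wedge\frac{\epsilon}{\sqrt{|x|}} .$$

**Proposition 3.2.** *Fix $q>1$ and $M\ge1$. There is $C=C(q,M)$ such that the following hold.*

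*(i) If $|m|\le M$, $\delta\le M$ and $V\ne V'$, then*
$$|f(m,V)-f(m,V')|\le C\min\big\{R_1(x,|V-V'|),\ R_2(x,|\sqrt V-\sqrt{V'}|)\big\}.$$

*(ii) If $m,\delta\in[1/M,M]$ and $\epsilon\le1/20$, then $f(m,0)-f(m,\epsilon)\ge R_1(x,\epsilon)/C$. Moreover, some $s\in[0,1/20]$ satisfies $f(m,s^2)-f(m,(s+\epsilon)^2)\ge R_2(x,\epsilon)/C$.*

## 4 Estimation

Fix $r>4$ and $K<\infty$. No procedure below uses their values.

**Assumption 1.** For $j=0,1$, $e_j>1/K$ and $\mathbb E|Y(j)|^r<K$. Also $\sigma_1^2+\sigma_0^2>1/K$.

Let $\mathcal P_1$ be the class of all $P$ satisfying Assumption 1. With $r=6$ and $K$ large, it contains the class in XY's Theorem 4.4. Let $\mathcal P_2$ be the subclass in which $Q_0$ and $Q_1$ are $K$-Lipschitz. This holds when each outcome is supported on an interval and has density at least $1/K$ there.

Hats denote functionals of the empirical distribution functions $\hat F_0,\hat F_1$. The estimators of XY are $\hat\tau_b=f(\hat\mu,\hat V_b)$. From now on $x=1-c(|\mu|)$.

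### 4.1 Asymptotic Properties

**Theorem 4.1.** *Fix $q>1$, $M\ge1$ and $i\in\{1,2\}$. Write $R_{in}=R_i(x,n^{-1/2})$.*

*(i) For $b\in\{o,p\}$, $\hat\tau_b-\tau_b=O_p(R_{in})$ uniformly over $P\in\mathcal P_i$ and $\delta\le M$.*

*(ii) Let $K>(M+1)^r$. There is $c_0>0$ such that, for all $n$ and all $\mu,\delta\in[1/M,M]$, two laws $P^0,P^1\in\mathcal P_i$ with ATE $\mu$ have the following properties.*

- *Every estimator of $\tau_o$ errs by at least $c_0R_{in}$ with probability at least $0.45$ under one of them.*
- *If a set $\mathcal C$ covers $\tau^{DR}$ with probability $\pi$ under $P^0$, then $\sup\mathcal C\ge\tau_U+c_0R_{in}$ with probability at least $\pi-0.1$ under $P^1$.*

For fixed $\mu>0$ and $\delta>0$, the minimax rates are therefore as follows.

| | $\delta<\bar\delta$ | $\delta=\bar\delta$ | $\delta>\bar\delta$ |
|---|---|---|---|
| Moment class $\mathcal P_1$ | $n^{-1/4}$ | $n^{-1/6}$ | $n^{-1/2}$ |
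| Lipschitz class $\mathcal P_2$ | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/2}$ |

The critical rate persists for $|\delta-\bar\delta|$ up to order $n^{-1/6}$ in $\mathcal P_1$ and order $n^{-1/3}$ in $\mathcal P_2$. The variance gap assumed by XY removes these regimes, because $V_o\ge(\sigma_1-\sigma_0)^2$. Without a restriction of that kind, no root-$n$ approximation holds uniformly in the radius, even for smooth densities.

### 4.2 Confidence Set

Put $H(u,v)=u\wedge v-uv$, $G_o=F_0$, $G_p=1-F_0$, $\varsigma_o=-1$ and $\varsigma_p=1$. Hoeffding's identity (Lehmann, 1966) says that a covariance is the integral of the joint distribution function minus the product of the marginals. It gives
$$V_b=\sigma_1^2+\sigma_0^2+2\varsigma_b\iint H\big(F_1(y_1),G_b(y_0)\big)\,dy_1dy_0. \tag{1}$$

The function $H$ has a kink on the diagonal. Let $\ell(u)=u\wedge(1-u)$, and for $t\ge0$ define
$$\dot H_t(u,v;\xi,\zeta)=-v\xi-u\zeta+\begin{cases}\xi\wedge\zeta&\text{if }|u-v|\le t\wedge\ell(u)\wedge\ell(v),\\ \xi&\text{otherwise, if }u<v,\\ \zeta&\text{otherwise, if }u>v.\end{cases}$$
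We call the first case *contact*. The directional derivative of $H$ is $\dot H_0$, and $\dot H_t$ is nonincreasing in $t$.

Fix $\alpha\in(0,1/2)$ and $\gamma\in(0,\alpha/2)$. Set $h=n^{-1/4}$ and $\rho=1/\log n$. Stars denote the ordinary bootstrap within arms. Upper and lower bootstrap quantiles are
$$\mathsf U_a(X)=\inf\{t:\mathbb P^*(X>t)\le a\},\qquad \mathsf L_a(X)=-\mathsf U_a(-X).$$

**Step 1: bootstrap draws.** Let $Z_\mu^*=\sqrt n(\mu^*-\hat\mu)$ and
$$Z_b^*=\sqrt n\sum_j(\sigma_j^{*2}-\hat\sigma_j^2)+2\varsigma_b\iint\dot H_h\big(\hat F_1,\hat G_b;\sqrt n(F_1^*-\hat F_1),\sqrt n(G_b^*-\hat G_b)\big)\,dy_1dy_0 .$$
The integral is a finite sum. Put
$$\tilde\mu=\hat\mu-\frac{Z_\mu^*}{\sqrt n},\qquad V_b^\dagger=\Big(\hat V_b-\frac{Z_b^*-\varsigma_b\rho}{\sqrt n}\Big)_+ .$$

**Step 2: small heterogeneity.** Let $\nu=\sqrt{\log(8/\gamma)/(2\min_jn_j)}$. If $\nu\ge1/2$, report $\mathbb R$. Otherwise define
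$$J(u)=\big[\hat Q_1(u-\nu)-\hat Q_0(u+\nu),\ \hat Q_1(u+\nu)-\hat Q_0(u-\nu)\big],$$
$$V^{KS}=\min_m\int_\nu^{1-\nu}\operatorname{dist}(m,J(u))^2du,\qquad \underline V=V^{KS}\vee\big(\hat V_o\wedge\mathsf L_{\gamma/2}(V_o^\dagger)\big).$$
Set $\tilde V_p=V_p^\dagger$ and
$$\tilde V_o=\begin{cases}\underline V,&\hat V_o\le\rho,\\ \underline V\wedge V_o^\dagger,&\rho<\hat V_o\le2\rho,\\ V_o^\dagger,&\hat V_o>2\rho.\end{cases}$$

**Step 3: percentiles.** Let $\hat w=|f(\hat\mu,\hat V_o\vee\rho)-f(\hat\mu,\hat V_p\vee\rho)|$. Put $\alpha_n=\alpha$ if $\hat w>\rho$, and $\alpha_n=\alpha/2$ otherwise. Put $a=\alpha_n-\gamma1\{\hat V_o\le2\rho\}$ and
$$X^+=\max_bf(\tilde\mu+\rho/\sqrt n,\tilde V_b),\qquad X^-=\min_bf(\tilde\mu-\rho/\sqrt n,\tilde V_b).$$
The confidence interval is $[L_n,U_n]=[\mathsf L_a(X^-),\mathsf U_a(X^+)]$.

Call $P$ *regular* if $V_o>0$, $0<\tau_p<\tau_o$, and the set $\{(y_1,y_0):0<F_1(y_1)=G_b(y_0)<1\}$ is Lebesgue null for both $b$. The last condition holds whenever the support of one outcome is an interval. Negative effects are treated symmetrically. Write $z_t=\Phi^{-1}(t)$.

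**Theorem 4.2.**

*(i) Coverage. There are $\kappa=\kappa(r)>0$ and $C=C(r,K,\alpha,\gamma)$ such that, for all $n\ge2$,*
$$\inf_{P\in\mathcal P_1}\ \inf_{(\delta,q)\in\mathcal D}\ \inf_{\tau\in[\tau_L,\tau_U]}\mathbb P(L_n\le\tau\le U_n)\ \ge\ 1-\alpha-Cn^{-\kappa}.$$

*(ii) Adaptation. Fix $q>1$ and $M$. For both $i=1$ and $i=2$,*
$$|L_n-\tau_L|+|U_n-\tau_U|=O_p(R_{in})$$
*uniformly over $P\in\mathcal P_i$ and $\delta\le M$.*

*(iii) Efficiency. Fix $(\delta,q)\in\mathcal D$ and a regular $P\in\mathcal P_1$. Then $\sqrt n(\hat\tau_b-\tau_b)\Rightarrow N(0,\omega_b^2)$ for some $\omega_b\ge0$, and*
$$U_n=\hat\tau_o+\frac{z_{1-\alpha}\omega_o}{\sqrt n}+o_p(n^{-1/2}),\qquad L_n=\hat\tau_p-\frac{z_{1-\alpha}\omega_p}{\sqrt n}+o_p(n^{-1/2}).$$
*Suppose $\omega_o>0$, and let $\mathcal C_n$ be any sets with $\liminf_n\inf_{\mathcal P_1}\mathbb P(\tau^{DR}\in\mathcal C_n)\ge1-\alpha$. Then, for every $z>0$,*
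$$\liminf_n\mathbb P\Big(\sup\mathcal C_n\ge\tau_o+\frac{z\omega_o}{\sqrt n}\Big)\ge\Phi(z_{1-\alpha}-z)=\lim_n\mathbb P\Big(U_n\ge\tau_o+\frac{z\omega_o}{\sqrt n}\Big).$$
*The analogous statement holds for the lower endpoint.*

**Remark 4.1.** The two-step interval of XY is a union of Imbens–Manski intervals of level $1-\alpha+\beta$, taken over a $1-\beta$ Wald interval for $\mu$. Consider a regular $P$ satisfying their assumptions. Let $s_\mu,s_b$ be the asymptotic standard deviations of $\hat\mu,\hat V_b$, and let $f_\mu,f_V$ be the partial derivatives of $f$ at $(\mu,V_b)$. A first-order expansion shows that their interval extends beyond $\hat\tau_b$ by
$$\big(z_{1-\beta/2}\,f_\mu s_\mu+z_{1-\alpha+\beta}\,|f_V|s_b\big)/\sqrt n+o_p(n^{-1/2}).$$
Since $\omega_b\le f_\mu s_\mu+|f_V|s_b$, this margin exceeds ours by a factor of at least $(z_{1-\beta/2}\wedge z_{1-\alpha+\beta})/z_{1-\alpha}$. The factor is above one for every $\beta\in(0,\alpha)$. At their values $\alpha=0.05$ and $\beta=0.045$, it is above $1.21$.

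## 5 Parameter Choice

Theorem 4.2 holds for any $\gamma\in(0,\alpha/2)$, and $\gamma$ has no first-order cost at regular distributions. The sequences $h$ and $\rho$ are chosen to suit the proof. We have not tuned them by simulation, and the exponent $\kappa$ that the proof delivers is small.

The radius and the norm may be any deterministic sequences without affecting coverage. The guarantee applies to each radius separately. For $q>1$ we always have $\bar\delta>1$, so a radius $\delta\le1$ avoids the critical regime. As in XY's theorems, the scale of the outcome is treated as fixed.

## 6 Illustration

The two-step interval can undercover once XY's assumptions are dropped. Let $Y(0)$ be Bernoulli$(1/2)$ and $Y(1)=Y(0)+\mu$, with $\mu>0$, $q=2$ and $0<\delta<\bar\delta$. Then $\tau^{DR}=\mu$.

Let $\hat d$ be the difference between the two arms' frequencies of their higher value, and let $\mathrm{se}$ be its standard error. Then $\hat V_o=|\hat d|(1-|\hat d|)$. As $(m,V)\to(\mu,0)$, we have $m-f(m,V)\sim k(\mu)\sqrt V$ and $f_V\sim-k(\mu)/(2\sqrt V)$. With delta-method standard errors, the two-step upper endpoint is thus
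$$\mu-k(\mu)\Big(|\hat d|^{1/2}-\frac{z_{1-\alpha+\beta}\,\mathrm{se}}{2|\hat d|^{1/2}}\Big)+o_p(n^{-1/4}).$$
Its coverage tends to $2\Phi(z_{1-\alpha+\beta}/2)-1$, which is about $0.80$ at $\alpha=0.05$ and $\beta=0.045$. By Theorem 4.2(i), our interval has asymptotic coverage at least $0.95$.

## 7 Conclusion

Moment conditions suffice for uniformly valid inference on the distributionally robust treatment effect, and this generality costs nothing to first order at regular distributions. Near homogeneous effects, slower rates can be unavoidable, and our interval attains the best ones. We have not treated covariates, an estimated outcome scale, or the boundary case $r=4$.

## Appendix A. Proof of the Identification Results

**Proof of Proposition 3.1.** We first show that
$$|c(t)|<1\ \text{ and }\ m-k(t)\sqrt V\ge t\quad\Longrightarrow\quad f(m,V)\ge t. \tag{A.1}$$
For $\tau<t$ the hypothesis gives $m-\tau>k(t)\sqrt V$. Hence $(m-\tau)/\sqrt{V+(m-\tau)^2}>c(t)$. By convexity, $c(t)$ is at least the right derivative of $\delta B$ at $\tau$. So the objective strictly decreases on $(-\infty,t)$, which proves (A.1).

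(ii) At the minimizer $t$ the left derivative is nonpositive, so $c(t)\le(m-t)/\sqrt{V+(m-t)^2}$. Equality holds if $q>1$, and $|c(t)|=\delta<1$ if $q=1$. In both cases $|c(t)|<1$ and $m-k(t)\sqrt V\ge t$. Now apply (A.1) to $(m',V')$.

(i) Oddness is clear, so let $m\ge0$. Then $0\le f(m,V)\le m$, and the objective has negative derivative on $(0,f(m,V))$. Together with (A.1), this gives
$$f(m,V)=\sup\big(\{0\}\cup\mathcal T(m,V)\big),\qquad \mathcal T(m,V)=\{t>0:c(t)<1,\ t+k(t)\sqrt V\le m\}.$$
Both monotonicity claims follow.

Let $t\in\mathcal T(m,V)$ and $0\le\eta<t$. Since $k$ is nondecreasing, $t-\eta\in\mathcal T(m-\eta,V)$. Since $k(t)\sqrt V\le m$, we also have $t-\eta\in\mathcal T(m,V')$ when $\eta=m(\sqrt{V'/V}-1)$. These two facts give the Lipschitz bounds. ∎

**Proof of Proposition 3.2.** We may assume $m,\delta>0$. Implicit constants depend only on $(q,M)$. Put
$$g(t)=c(t)^{-2}-1=\delta^{-2}(1+2t^{-q})^{2(q-1)/q}-1 .$$
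Then $-g'\gtrsim1$ on $(0,M]$. Let $t_0=f(m,0)$, which equals $m$ if $x\ge0$ and solves $c(t_0)=1$ if $x<0$.

Write $d=m-t_0$ and $G(y)=g(t_0-y)$. By the first-order condition, $y=t_0-f(m,V)$ satisfies
$$V=V(y):=(d+y)^2G(y).$$
If $x\ge0$, then $d=0$ and $G(0)\ge x$. If $x<0$, then $G(0)=0$. In that case $t_0$ is bounded away from zero, because $\delta\le M$, and so $|x|=c(m)-c(t_0)\lesssim d$. Thus
$$d\gtrsim x_-,\qquad G'\gtrsim1,\qquad G(y)\gtrsim x_++y. \tag{A.2}$$

(i) For $\eta>0$,
$$V(y+\eta)-V(y)\ge(d+y+\eta)^2\{G(y+\eta)-G(y)\}+G(y)\eta^2\gtrsim\eta^3+x_-^2\eta+x_+\eta^2 .$$
This gives the $R_1$ bound. For $s(y)=\sqrt{V(y)}$, the arithmetic-geometric mean inequality gives
$$s'(y)=\sqrt G+\frac{(d+y)G'}{2\sqrt G}\ \ge\ \sqrt G\vee\sqrt{2(d+y)G'}\ \gtrsim\ \sqrt{|x|+y}.$$
Hence $s(y+\eta)-s(y)\gtrsim\eta\sqrt{|x|+\eta}$, which gives the $R_2$ bound.

(ii) Now $t_0\ge2\bar y$ for a constant $\bar y>0$, and for $y\le\bar y$ all three comparisons in (A.2) are two-sided. Hence $V(y)\lesssim y^3+x_-^2y+x_+y^2$. So $V(y)\le\epsilon$ when $y$ is a small constant multiple of $R_1(x,\epsilon)$. This proves the first claim.

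Next take $y_1=\lambda x_-$, with the constant $\lambda>0$ so small that $y_1\le\bar y/2$ and $s(y_1)\le1/20$. On $[y_1,\bar y]$ we have $d\lesssim y$, and therefore $s'(y)\lesssim\sqrt{|x|+y}$. So $s(y_1+\eta)\le s(y_1)+\epsilon$ when $\eta$ is a small constant multiple of $R_2(x,\epsilon)$. Take $s=s(y_1)$. ∎

## Appendix B. Proof of the Asymptotic Results

Except in the lower-bound arguments, we condition on the assignments and assume $n_j\ge n/(2K)$ for both arms. This fails with probability at most $C/n$. Constants are uniform over $P\in\mathcal P_1$.

We may write $\hat F_j=\Gamma_j\circ F_j$ and $F_j^*=\Gamma_j^*\circ\hat F_j$. Here $\Gamma_j$ and $\Gamma_j^*$ are empirical distribution functions of $n_j$ uniform variables, and all four are independent. Let $A_j=\sqrt n(\Gamma_j-\mathrm{id})$ and $A=(A_0,A_1)$, and define $A^*$ likewise. Then **$A^*$ is an independent copy of $A$**.

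Let $W_\mu=\sqrt n(\hat\mu-\mu)$ and $W_b=\sqrt n(\hat V_b-V_b)$. Define
$$\Lambda_\mu(A)=\int\{A_0(F_0(y))-A_1(F_1(y))\}\,dy,$$
$$\Lambda_{b,t}(A)=-2\sum_j\int(y-\mu_j)A_j(F_j(y))\,dy+2\varsigma_b\iint\dot H_t\big(F_1,G_b;A_1(F_1),-\varsigma_bA_0(F_0)\big)\,dy_1dy_0 .$$
Integration by parts gives $W_\mu=\Lambda_\mu(A)$.

Fix $\vartheta\in(0,1-4/r)$. Write $X\preceq X'$ if $\mathbb E(X-X')_+\le Cn^{-\vartheta/8}$. The next lemma is proved in Appendix C.

**Lemma B.1.**

*(a) $\varsigma_b\Lambda_{b,h/2}(A)\preceq\varsigma_bW_b\preceq\varsigma_b\Lambda_{b,0}(A)$.*

*(b) $\varsigma_b\Lambda_{b,2h}(A^*)\preceq\varsigma_bZ_b^*\preceq\varsigma_b\Lambda_{b,h/2}(A^*)$, and $|Z_\mu^*-\Lambda_\mu(A^*)|\preceq0$.*

*(c) All these variables have $L^1$ norm at most $C$.*

*(d) $\mathbb E|\Lambda_{b,2h}(A)-\Lambda_{b,0}(A)|$ tends to zero for fixed $P$, and is at most $Ch$ on $\mathcal P_2$.*

We also use three elementary facts.

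**(F1)** Let $S$ be a nonrandom functional. If an event $E$ contains $\{S(A^*)\le S(A)\}\setminus\mathcal N$, then for every constant $t\geq 0$,
$$\mathbb P(\mathbb P^*(E)\le t)\le t+2\sqrt{\mathbb P(\mathcal N)}.$$
To see this, let $\Psi$ be the distribution function of $S(A)$. Then $\mathbb P^*(E)\ge\Psi(S(A))-\mathbb P^*(\mathcal N)$ and $\mathbb P(\Psi(S(A))\le z)\le z$. By Markov's inequality, $\mathbb P^*(\mathcal N)>\sqrt{\mathbb P(\mathcal N)}$ has probability at most $\sqrt{\mathbb P(\mathcal N)}$.

**(F2)** Let $a_0=(\gamma/2)\wedge(\alpha/2-\gamma)$, and let $I$ be a fixed closed interval. Except with probability $\mathbb P(X\notin I)/a_0$, both $\mathsf U_a(X)$ and $\mathsf L_a(X)$ lie in $I$ for all $a\in[a_0,1/2]$. This is Markov's inequality applied to $\mathbb P^*(X\notin I)$.

**(F3)** With $D=Q_1-Q_0$, we have $V_o=\min_m\int_0^1(D-m)^2du$, and likewise with hats. Since $\hat D(u)\in J(u)$, it follows that $V^{KS}\le\underline V\le\hat V_o$.

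Finally, the DKW inequality (Massart, 1990) states that $\mathbb P(\|\Gamma_j-\mathrm{id}\|_\infty>t)\le2e^{-2n_jt^2}$.

**Proof of Theorem 4.2(i).** We may take $n$ large. Call an event *negligible* if its probability is at most $Cn^{-\kappa}$ for some $\kappa=\kappa(r)>0$. By Markov's inequality, there is a negligible event $\mathcal N$ outside which:

- each relation in Lemma B.1(a),(b) holds as an inequality with error at most $\rho/4$;
- $|W_\mu|$, $|W_b|$, $|Z_\mu^*|$ and $|Z_b^*|$ are at most $n^{1/8}$.

The event $\mathcal N$ does not depend on $(\delta,q)$.

*Step 1: $\mathbb P(\underline V>V_o)\le\gamma+Cn^{-\kappa}$.* With probability at least $1-\gamma/2$, $\|\hat F_j-F_j\|_\infty\le\nu$ in both arms. Then $\hat Q_j(u-\nu)\le Q_j(u)\le\hat Q_j(u+\nu)$ on $(\nu,1-\nu)$. So $D(u)\in J(u)$, and $V^{KS}\le V_o$.

Outside $\mathcal N$, the inequality $\Lambda_{o,h/2}(A^*)\ge\Lambda_{o,h/2}(A)$ implies $W_o-Z_o^*\le\rho/2$, and hence $V_o^\dagger\le V_o$. By (F1), $\mathsf L_{\gamma/2}(V_o^\dagger)>V_o$ has probability at most $\gamma/2+Cn^{-\kappa}$.

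*Step 2: one-sided coverage.* Replace $\alpha_n$ by a constant $\alpha'\in\{\alpha/2,\alpha\}$. We claim that
$$\mathbb P(U_n<\tau_U)\le\alpha'+Cn^{-\kappa},\qquad\mathbb P(L_n>\tau_L)\le\alpha'+Cn^{-\kappa}. \tag{B.1}$$
Since $f$ is odd, the second bound follows from the argument for the first after negating $\mu$, $\tilde\mu$ and $\Lambda_\mu$.

The event $U_n<\tau_U$ implies $\mathbb P^*(X^+\ge\tau_U)\le a$. Take $b=o$ if $\tau_U>0$, and $b=p$ otherwise. In both cases $\tau_U=f(\mu,V_b)$.

Suppose first that $b=p$, or that $V_o\ge3\rho/2$. Since $V_p\ge\sigma_1^2+\sigma_0^2>1/K$, we have $V_b\ge\rho$. The number $k=k(\tau_U)$ satisfies $-k=\varsigma_b|k|$. Put
$$\lambda=\frac{|k|}{2\sqrt{V_b}},\qquad S=\Lambda_\mu+\lambda\varsigma_b\Lambda_{b,h/2},\qquad d=W_b-Z_b^*+\varsigma_b\rho,$$
so that $V_b^\dagger=(V_b+d/\sqrt n)_+$.

Work outside $\mathcal N$. If $b=o$, then $\hat V_o>\rho$ and so $\tilde V_o\le V_o^\dagger$. For either $b$, therefore, $-k\tilde V_b^{1/2}\ge-k(V_b^\dagger)^{1/2}$. For all real $z$ and $V>0$,
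$$\Big|\sqrt{(V+z)_+}-\sqrt V-\frac z{2\sqrt V}\Big|\le\frac{z^2}{2V^{3/2}}.$$
Also $d^2/(V_b\sqrt n)\le\rho/4$. Hence
$$\sqrt n\Big\{\tilde\mu+\frac\rho{\sqrt n}-k\tilde V_b^{1/2}-\mu+kV_b^{1/2}\Big\}\ge W_\mu-Z_\mu^*+\rho+\lambda\Big(\varsigma_bd-\frac\rho4\Big)\ge S(A)-S(A^*).$$
The padding absorbs the errors however large $\lambda$ is. By Proposition 3.1(ii), $S(A^*)\le S(A)$ now implies $X^+\ge\tau_U$. Since $a\le\alpha'$, (F1) gives (B.1).

Suppose instead that $b=o$ and $V_o<3\rho/2$, so $\mu>0$. Outside a negligible event $\hat V_o\le2\rho$, and then $a=\alpha'-\gamma$ and $\tilde V_o\le\underline V$. If also $\underline V\le V_o$, then $\tilde\mu+\rho/\sqrt n\ge\mu$ implies $X^+\ge\tau_U$, by Proposition 3.1(i). Apply (F1) with $S=\Lambda_\mu$ and $t=\alpha'-\gamma$ to the event $\{\tilde\mu+\rho/\sqrt n\ge\mu\}$. Adding the bound from Step 1 gives (B.1).

*Step 3: two-sided coverage.* By symmetry let $\mu\ge0$. Put $\tau'=f(\mu,V_o\vee\rho)$ and $w=\tau'-\tau_p$.

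By (F2) and (F3), outside a negligible event $\hat\mu,\tilde\mu$ are within $n^{-1/4}$ of $\mu$, and $\hat V_b,\tilde V_b$ are within $n^{-1/4}$ of $V_b$. Proposition 3.1(i) and the inequality $f(\mu,\tilde V_o)\ge f(\mu,\tilde V_o\vee\rho)$ then give
$$|\hat w-w|\le\rho/4,\qquad X^+\ge\tau'-\rho/4,\qquad X^-\le\tau_p+\rho/4 .$$
By (F2), the last two bounds pass to $U_n$ and $L_n$ outside a negligible event.

If $w\le\rho/2$, then $\alpha_n=\alpha/2$ outside a negligible event, and we add the two bounds in (B.1).

If $w>\rho/2$, every $\tau\in[\tau_p,\tau_o]$ satisfies $\tau\le\tau'-\rho/4$ or $\tau\ge\tau_p+\rho/4$. Up to a negligible event it can thus be missed on only one side, which is determined by $\tau$. Since $\alpha_n\le\alpha$, (B.1) with $\alpha'=\alpha$ completes the proof. ∎

**Proof of Theorems 4.1(i) and 4.2(ii).** By Lemma B.1(c), (F2) and (F3), the errors of $\hat\mu,\tilde\mu,\hat V_b,\tilde V_b$ are uniformly $O_p(n^{-1/2})$. Also $|\mu|\le2K^{1/r}$, $R_{in}\gtrsim n^{-1/2}$, and $R_i(x,\lambda\epsilon)\le\lambda R_i(x,\epsilon)$ for $\lambda\ge1$. Propositions 3.1(i) and 3.2(i), followed by (F2), give both claims for $i=1$.

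For $i=2$ the same argument applies once $\hat V_b^{1/2}$ and $\tilde V_b^{1/2}$ are shown to have uniform error $O_p(n^{-1/2})$. For $b=p$ this follows from $V_p>1/K$. For $b=o$ we treat $\hat V_o$, $\underline V$ and $V_o^\dagger$ in turn. Let $\Delta=\sum_j\|\Gamma_j-\mathrm{id}\|_\infty$, so that $\mathbb E\Delta^2\le C/n$.

Since $\hat Q_j=Q_j\circ\Gamma_j^{-1}$, we have $\|\hat D-D\|_\infty\le K\Delta$. By (F3),
$$|\hat V_o^{1/2}-V_o^{1/2}|\le K\Delta. \tag{B.2}$$

Every point of $J(u)$ is within $K(2\nu+\Delta)$ of $D(u)$. The substitution $u=\nu+(1-2\nu)u'$ moves points by at most $\nu$, and $D$ is $K$-Lipschitz. Hence
$$(V^{KS})^{1/2}\ge\sqrt{1-2\nu}\,(V_o^{1/2}-K\nu)-K(2\nu+\Delta).$$
With (F3) and (B.2), this gives $\underline V^{1/2}-V_o^{1/2}=O_p(n^{-1/2})$.

If $V_o<\rho/2$, then $\tilde V_o=\underline V$ outside a negligible event, and we are done. Otherwise, note that (B.2) gives $\mathbb E|W_o|\le C(V_o^{1/2}+n^{-1/2})$. By Lemma B.1(a),(b),(d), $W_o$ and $Z_o^*$ are within $Cn^{-\vartheta/8}$ in $L^1$ of $\Lambda_{o,0}(A)$ and $\Lambda_{o,0}(A^*)$, which have the same law. So $\mathbb E|Z_o^*|\le C(V_o^{1/2}+n^{-\vartheta/8})$. As $V_o\ge\rho/2$,
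$$|(V_o^\dagger)^{1/2}-V_o^{1/2}|\le\frac{|W_o|+|Z_o^*|+\rho}{\sqrt{nV_o}}=O_p(n^{-1/2}).\qquad∎$$

**Proof of Theorem 4.1(ii).** Let $e_1=1/2$, let $X$ be uniform on $[-1,1]$, and let $\epsilon=c_1/\sqrt n$ with $c_1\le1/20$.

For $i=1$ take
$$Y(0)=\operatorname{sgn}(X)1\{|X|>1/2\},\qquad Y(1)=\mu+\operatorname{sgn}(X)1\{|X|>1/2-t\}.$$
This coupling is comonotone, with ATE $\mu$ and $V_o=t$. Let $P^0$ and $P^1$ correspond to $t=0$ and $t=\epsilon$. The chi-square divergence between their treated marginals is $4\epsilon^2$.

For $i=2$ take
$$Y(0)=X,\qquad Y(1)=\mu+X+\sqrt2\,t\sin(\pi X),\qquad 0\le t\le1/10 .$$
The derivative of $Y(1)$ in $X$ lies in $[1/2,3/2]$. So the coupling is comonotone, the law is in $\mathcal P_2$, the ATE is $\mu$, and $V_o=t^2$. The density of $Y(1)$ is supported on $[\mu-1,\mu+1]$, where it is at least $1/3$ and uniformly Lipschitz in $t$. Let $P^0$ and $P^1$ correspond to $t=s$ and $t=s+\epsilon$, with $s$ from Proposition 3.2(ii). The chi-square divergence is at most $C\epsilon^2$.

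In both cases, for small $c_1$, Pinsker's inequality bounds the total variation distance between the laws of the samples by $0.1$. Proposition 3.2(ii) gives $\tau_o(P^0)-\tau_o(P^1)\ge2c_0R_{in}$ for some $c_0>0$. Under both laws $\tau^{DR}=\tau_o=\tau_U$.

An estimator cannot be at distance less than $c_0R_{in}$ from both values, so its two error probabilities sum to at least $0.9$. A set containing $\tau_o(P^0)$ with probability $\pi$ under $P^0$ contains it with probability at least $\pi-0.1$ under $P^1$. ∎

**Proof of Theorem 4.2(iii).** The implicit function theorem, applied to $t+k(t)\sqrt V=m$, shows that $f$ is continuously differentiable near $(\mu,V_b)$. Put $S_b=f_\mu\Lambda_\mu+f_V\Lambda_{b,0}$.

With probability tending to one, $a=\alpha$, $\tilde V_b=V_b^\dagger$, and the maximum defining $X^+$ is attained at $b=o$. By Lemma B.1,
$$\sqrt n(\hat\tau_o-\tau_o)=S_o(A)+o_p(1),\qquad\sqrt n(X^+-\hat\tau_o)=-S_o(A^*)+o_p(1).$$
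The same holds for $\hat\tau_p$ and $X^-$ with $S_p$.

By regularity, $S_b$ is linear in $(A_0\circ F_0,A_1\circ F_1)$. Hence
$$S_b(A)=\sum_j\frac{\sqrt n}{n_j}\sum_{i:T_i=j}\varphi_{bj}(Y_i),$$
where $\varphi_{bj}(y)$ is obtained by inserting $1\{y\le\cdot\}-F_j$ for $A_j\circ F_j$ and zero for the other arm. These functions have mean zero. They are square integrable by the bounds in Steps 1 and 3 of Appendix C and Minkowski's inequality.

The central limit theorem now gives the limit $N(0,\omega_b^2)$ for both $S_b(A)$ and $S_b(A^*)$, with $\omega_b^2=\sum_j\mathbb E\varphi_{bj}(Y(j))^2/e_j$. As $A^*$ is independent of $A$, the bootstrap quantiles converge. This gives the expansions of $U_n$ and $L_n$, and the stated limit probability.

For optimality, let $g_j$ be bounded with mean zero under $F_j$. Let $P_t$ be the comonotone law with marginals $(1+tg_j)\,dF_j$ and the same $e_j$. It lies in $\mathcal P_1$ for small $t$. The perturbation of $F_j$ is
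$$t\,\mathbb E\big[g_j(Y(j))(1\{Y(j)\le\cdot\}-F_j)\big],$$
which is bounded by $C|t|\,\ell(F_j)$. By (1), (C.1), dominated convergence and Fubini's theorem,
$$\tau_o(P_t)=\tau_o+t\beta_g+o(t),\qquad\beta_g=\sum_j\int\varphi_{oj}g_j\,dF_j .$$

Suppose $\beta_g>\omega_o$, and set $t=z/\sqrt n$. The event $\{\sup\mathcal C_n\ge\tau_o+z\omega_o/\sqrt n\}$ then has $P_t$-probability at least $1-\alpha-o(1)$. Under $P$, the log likelihood ratio of the samples converges to $N(-z^2\mathcal I/2,z^2\mathcal I)$, where $\mathcal I=\sum_je_j\int g_j^2\,dF_j$ (van der Vaart, 1998, Lemma 25.14). By the Neyman–Pearson lemma, the event has $P$-probability at least $\Phi(z_{1-\alpha}-z\sqrt{\mathcal I})-o(1)$.

Finally let $g_j\to\varphi_{oj}/(e_j\omega_o)$ in $L^2(F_j)$, rescaling slightly to keep $\beta_g>\omega_o$. Then $\mathcal I\to1$. For the lower endpoint use the countermonotone coupling. ∎

## Appendix C. Proof of Lemma B.1

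The binomial variance formula gives
$$\mathbb EA_j(u)^2\le C\ell(u),\qquad\mathbb E\{A_j(u)-A_j(u')\}^2\le C|u-u'| .$$
Fix $(y_1,y_0)$. Write $u=F_1(y_1)$, $v=G_b(y_0)$ and $\ell_0=\ell(u)\wedge\ell(v)$, and let $\hat u,\hat v$ be the empirical versions. Let $(\xi,\zeta)=\sqrt n(\hat u-u,\hat v-v)$.

We compare three integrands:
$$I=\sqrt n\{H(\hat u,\hat v)-H(u,v)\},\qquad I_t(A)=\dot H_t(u,v;\xi,\zeta),$$
and the integrand $I^*$ in $Z_b^*$. All of them vanish when $\ell_0=0$.

**Step 1: an envelope.** Suppose $0<\ell(v)\le\ell(u)$. The function $H(u',\cdot)$ is 1-Lipschitz. The function $H(\cdot,v)$ is concave, vanishes at $0$ and $1$, and is at most $\ell(v)$. So its chords from $u$ have slope at most $\ell(v)/\ell(u)$ in absolute value. By symmetry, whenever $\ell_0>0$,
$$|H(u',v')-H(u,v)|\le\ell_0\Big(\frac{|u'-u|}{\ell(u)}+\frac{|v'-v|}{\ell(v)}\Big). \tag{C.1}$$

Passing to the limit gives $|\dot H_0|\le\ell_0\{|\xi|/\ell(u)+|\zeta|/\ell(v)\}$. Under contact, $\ell(u)/\ell(v)\in[1/2,2]$ and $|\dot H_t|\le|\xi|+|\zeta|$. So twice this bound holds for every $\dot H_t$.

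It follows that $I$, $I_t(A)$ and $I^*$ have second moment at most $C\ell_0$. For $I^*$, condition on the data and use $\mathbb E[\ell(\hat u)\wedge\ell(\hat v)]\le\ell_0$, which holds by concavity.

**Step 2: pointwise comparison.** We claim that the positive parts of
$$I_{h/2}(A)-I,\qquad I-I_0(A),\qquad I_{2h}(A^*)-I^*,\qquad I^*-I_{h/2}(A^*)$$
have mean at most $Cn^{-1/8}$. If $\ell_0<2h$, this follows from Step 1.

Let $\ell_0\ge2h$, and let $\Omega=\{|\hat u-u|\vee|\hat v-v|\le h/4\}$. Chebyshev's inequality gives $\mathbb P(\Omega^c)\le Cn^{-1/2}$. By Cauchy–Schwarz, $\Omega^c$ contributes at most $Cn^{-1/4}$ to each mean.

We have the identity
$$I=\min\{\xi+\sqrt n(u-v)_+,\ \zeta+\sqrt n(v-u)_+\}-v\xi-u\zeta-\xi\zeta/\sqrt n .$$
The minimum is at least $\xi\wedge\zeta$ and at most the corresponding term of $I_0(A)$. On $\Omega$ it equals the latter if $|u-v|>h/2$. Since $\mathbb E|\xi\zeta|\le C$, the first two claims follow.

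On $\Omega$, contact in $I^*$ is equivalent to $|\hat u-\hat v|\le h$. If it holds, then $|u-v|\le2h$. If it fails, then $|u-v|>h/2$ and $u-v$ has the sign of $\hat u-\hat v$.

Now keep the case selected in $I^*$, but replace $(\hat u,\hat v)$ by $(u,v)$ and $A_j^*(\hat F_j)$ by $A_j^*(F_j)$. On $\Omega$ the result lies between $I_{2h}(A^*)$ and $I_{h/2}(A^*)$. The replacement costs at most $Cn^{-1/4}$ in $L^1$, because $\mathbb E(\hat u-u)^2+\mathbb E(\hat v-v)^2\le C/n$ and
$$\mathbb E|A_j^*(\hat F_j(y))-A_j^*(F_j(y))|\le C\min\{n^{-1/4},\ \ell(F_j(y))^{1/2}\}. \tag{C.2}$$
This proves the last two claims.

**Step 3: integration.** By Steps 1 and 2, each of the four means is at most
$$C\min\{n^{-1/8},\ell_0^{1/2}\}\le Cn^{-\vartheta/8}\{\ell(u)\ell(v)\}^{(1-\vartheta)/4}.$$
Markov's inequality gives $\ell(F_j(y))\le C(1+|y|)^{-r}$. Since $r(1-\vartheta)>4$, the bound integrates to at most $Cn^{-\vartheta/8}$. Likewise $\iint\ell_0^{1/2}\le C$ and $\int(1+|y|)\,\ell(F_j(y))^{(1-\vartheta)/2}dy\le C$.

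**Step 4: means and variances.** Integration by parts gives
$$\sqrt n(\hat\sigma_j^2-\sigma_j^2)=-2\int(y-\mu_j)A_j(F_j)\,dy-\sqrt n(\hat\mu_j-\mu_j)^2,$$
$$\sqrt n(\sigma_j^{*2}-\hat\sigma_j^2)=-2\int(y-\mu_j)A_j^*(\hat F_j)\,dy-\sqrt n(\mu_j^*-\mu_j)^2+\sqrt n(\hat\mu_j-\mu_j)^2,$$
and $\sqrt n(\mu_j^*-\hat\mu_j)=-\int A_j^*(\hat F_j)\,dy$.

The squared terms have mean at most $Cn^{-1/2}$. By (C.2) and Step 3, replacing $\hat F_j$ with $F_j$ in these integrals costs at most $Cn^{-\vartheta/4}$ in $L^1$. Together with (1) and Step 3, this proves (a), (b) and (c).

For (d), the difference $I_{2h}(A)-I_0(A)$ has $L^1$ norm at most $C\ell_0^{1/2}$. It vanishes unless $\ell_0>0$ and $0<|u-v|\le2h$. For fixed $P$, dominated convergence applies. On $\mathcal P_2$, this set of points $(y_1,y_0)$ has area at most $4K^2h$. ∎
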